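\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bN}{\bar{\mathbb{N}}}

\title{A SHORT PROOF OF THE FLUID LIMIT THEOREM FOR A LOSS STORAGE NETWORK WITH FINITE CAPACITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the fluid limit theorem of El Kharroubi and El Masmari for an open storage network with unreliable servers and finite capacity. As in their work, the failure, duplication and admission rates are positive, the capacity is asymptotically proportional to the number of servers, and the scaled initial states converge. Compactness comes from one application of the Arzel\`a--Ascoli theorem. The limiting equations are identified by counting the level crossings of the free capacity. The same count shows that the limit is deterministic and is the unique solution of an explicit Skorokhod problem, in the under-loaded, critical and overloaded regimes alike.
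\end{abstract}

\section{Introduction}

This paper deals with a storage system made of $N$ unreliable servers, with total capacity $F_N$. A file is kept in one or two copies, and each copy takes one unit of capacity. Failures destroy copies, and a file disappears with its last copy. Whenever there is room, the system makes second copies of the files that have only one, and it accepts new files in two copies.

Each copy fails at rate $\mu$, the total duplication rate is $\lambda N$, and new files arrive at rate $\xi N$. Throughout the paper we assume that
\begin{equation}\label{cond}
\lambda,\mu,\xi>0,\qquad \lim_{N\to+\infty}\frac{F_N}{N}=\bar\beta\in(0,+\infty).
\end{equation}

The model is due to El Kharroubi and El Masmari \cite{KM}. Their main result, Theorem~3.2 there and here, concerns the numbers of files with one and two copies, divided by $N$, together with the occupation measure of the free capacity. If the scaled initial states converge, this sequence is relatively compact, and its limits satisfy a system of equations with reflection in a triangle. Our proof rests on two observations.

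First, after a vanishing martingale is removed, every process involved is Lipschitz with a fixed constant. This includes the occupation measure, which is just a list of occupation times. The Arzel\`a--Ascoli theorem therefore gives all the compactness at once. It replaces the four tools used for this purpose in \cite{KM}: the one-dimensional Skorokhod map, a Gronwall bound, estimates on the modulus of continuity of each coordinate, and a lemma of Kurtz \cite{Kurtz} on random measures.

Second, the passage to the limit is delicate at only one point of the triangle, the corner where the system is full and no file has a single copy. The upward and downward crossings of a level by the free capacity differ in number by at most one. This fact shows in a few lines that the limit spends no time at the corner. The proof in \cite{KM} is devoted to compactness and does not write out this step.\footnote{Numbering and comparisons refer to the arXiv text of February 2023. We have not compared it with the proofs in the later journal version.}

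The introduction of \cite{KM} also describes the limit as the unique solution of a deterministic reflected system. We prove this in Theorem~\ref{th2}, again from the crossing relations and with no distinction between regimes. The diffusion approximations of \cite{KM} are not considered here.

The study of these networks goes back to the closed model of Feuillet and Robert \cite{FR}, which was extended to more copies in \cite{SFR}. The open model with infinite capacity is treated in \cite{EL}. The occupation measure of the free capacity, and its identification through balance equations, come from Hunt and Kurtz \cite{HK}. For the uniqueness of fluid limits in loss networks, see \cite{BGZ,ZZ}. Our tools are classical. Boundedness of the scaled state is already used for tightness in \cite[Theorem~1]{FR}. Differentiating Lipschitz fluid paths at regular times is the method of Dai and Weiss \cite{DW}. The corner argument has a counterpart for reflected Brownian motion in the boundary property of Reiman and Williams \cite{RW}. The uniqueness estimate is Tanaka's \cite{Tanaka}, written in a norm adapted to the model.

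\paragraph*{Outline of the paper.} Section~2 describes the Markov process and its martingales. Section~3 proves the main theorem and then the uniqueness of the limit. Sections~4 and~5 read off the behaviour of the limit in the three regimes.

\section{Stochastic Model}

Write $\N=\{0,1,\dots\}$. Let $X_i^N(t)$, $i=1,2$, count the files that have $i$ copies at time $t$. The free capacity is
\[
m^N(t)=F_N-X_1^N(t)-2X_2^N(t).
\]
The pair $X^N=(X_1^N,X_2^N)$ is a Markov process on the finite set
\[
\mathcal D^N=\{(n_1,n_2)\in\N^2: n_1+2n_2\le F_N\}.
\]
With $m=F_N-n_1-2n_2$, its $Q$-matrix $Q^N$ has the following transitions.
\[
\begin{array}{lccl}
 & \text{jump of }X^N & \text{jump of }m^N & \text{rate}\\[2pt]
\text{admission} & (0,1) & -2 & \xi N\,\ind_{\{m\ge2\}}\\
\text{duplication} & (-1,1) & -1 & \lambda N\,\ind_{\{n_1>0,\;m\ge1\}}\\
\text{loss of one of two copies} & (1,-1) & +1 & 2\mu n_2\\
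\text{loss of a last copy} & (-1,0) & +1 & \mu n_1
\end{array}
\]
In particular, $m^N$ moves up only by unit steps, at total rate $\mu(F_N-m)$.

\subsection{Stochastic differential equations}

For a function $f$ on $\mathcal D^N$, Dynkin's formula reads
\begin{equation}\label{dynkin}
f(X^N(t))=f(X^N(0))+\int_0^t Q^Nf(X^N(s))\,ds+M_f^N(t),
\end{equation}
where $M_f^N$ is a square integrable martingale with predictable increasing process
\begin{equation}\label{bracket}
\langle M_f^N\rangle(t)=\int_0^t\sum_{n\ne X^N(s)}Q^N(X^N(s),n)\bigl(f(n)-f(X^N(s))\bigr)^2\,ds.
\end{equation}
We shall take for $f$ the two coordinates and the indicators $\ind_{\{m>k\}}$, $k\in\N$. Each of these functions changes by at most $1$ in a transition.

\section{Fluid equations and Skorokhod Problem}

The limits take their values in the triangle
\[
\mathcal S=\{(x_1,x_2)\in\R_+^2: x_1+2x_2\le\bar\beta\}.
\]
Let $\mathcal D(\R_+,\R^d)$ be the Skorokhod space. Let $\bN=\N\cup\{+\infty\}$ be the one-point compactification of $\N$, and let $\mathcal M$ be the space of Radon measures on $\R_+\times\bN$ with the vague topology.

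\begin{definition}\label{SP}
Let $\theta\in\R^2$, let $A$ and $R$ be $2\times2$ matrices, and let $x^0\in\mathcal S$. Two functions $x,y\in\mathcal D(\R_+,\R^2)$ solve the Skorokhod problem with data $(\theta,A,R,\mathcal S)$ and initial point $x^0$ if
\begin{enumerate}
\item $x(t)=x^0+t\theta+\int_0^tAx(s)\,ds+Ry(t)$ and $x(t)\in\mathcal S$ for all $t\ge0$;
\item $y_1$ and $y_2$ are non-decreasing and vanish at $0$;
\item $x_1=0$ holds $dy_1$-almost everywhere, and $x_1+2x_2=\bar\beta$ holds $dy_2$-almost everywhere.
\end{enumerate}
\end{definition}

\subsection{Fluid equations}

Put $\bar X^N=X^N/N$. For $k\in\N$, introduce the occupation times
\begin{align*}
P_k^N(t)&=\int_0^t\ind_{\{m^N(s)=k\}}\,ds, &
G_k^N(t)&=\int_0^t\ind_{\{X_1^N(s)>0,\;m^N(s)=k\}}\,ds,\\
Y_1^N(t)&=\int_0^t\ind_{\{X_1^N(s)=0\}}\,ds, &
Y_2^N(t)&=G_0^N(t).
\end{align*}
Set $Y^N=(Y_1^N,Y_2^N)$, and define $\nu^N\in\mathcal M$ by
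\[
\nu^N([0,t]\times\Gamma)=\int_0^t\ind_{\{m^N(s)\in\Gamma\}}\,ds.
\]

Up to time $t$, duplication is switched off for a total time $Y_1^N(t)+Y_2^N(t)$, and admission for a total time $P_0^N(t)+P_1^N(t)$. Applying \eqref{dynkin} to the two coordinates and dividing by $N$, we get
\begin{align}
\bar X_1^N(t)&=\bar X_1^N(0)+\bar M_1^N(t)-\lambda t+\mu\int_0^t\bigl(2\bar X_2^N-\bar X_1^N\bigr)(s)\,ds\nonumber\\
&\qquad+\lambda\bigl(Y_1^N+Y_2^N\bigr)(t),\label{X1}\\
\bar X_2^N(t)&=\bar X_2^N(0)+\bar M_2^N(t)+(\lambda+\xi)t-2\mu\int_0^t\bar X_2^N(s)\,ds\nonumber\\
&\qquad-\xi\bigl(P_0^N+P_1^N\bigr)(t)-\lambda\bigl(Y_1^N+Y_2^N\bigr)(t),\label{X2}
\end{align}
where $\bar M_1^N$ and $\bar M_2^N$ are the corresponding martingales divided by $N$.

The free capacity can leave $\{0,\dots,k\}$ only by a failure at level $k$. It can enter this set by a duplication at level $k+1$, by an admission at level $k+2$, or, if $k\ge1$, by an admission at level $k+1$. So \eqref{dynkin} with $f=\ind_{\{m>k\}}$ gives the crossing relation
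\begin{equation}\label{cross}
\mu\,\frac{F_N-k}{N}\,P_k^N=\lambda G_{k+1}^N+\xi\ind_{\{k\ge1\}}P_{k+1}^N+\xi P_{k+2}^N+\varepsilon_k^N,
\end{equation}
with $\varepsilon_k^N(t)=\bigl(f(X^N(t))-f(X^N(0))-M_f^N(t)\bigr)/N$.

\begin{theorem}[El Kharroubi and El Masmari]\label{th1}
Assume that \eqref{cond} holds and that $\bar X^N(0)$ converges in probability to a point $x^0\in\mathcal S$. Then $(\bar X^N,Y^N,\nu^N)$ is relatively compact in distribution in $\mathcal D(\R_+,\R^4)\times\mathcal M$. If $(x,y,\nu)$ is the limit of a convergent subsequence, then almost surely, for all $t\ge0$, we have $x(t)\in\mathcal S$ and
\begin{align}
x_1(t)&=x_1^0-\lambda t-\mu\int_0^tx_1(s)\,ds+2\mu\int_0^tx_2(s)\,ds\nonumber\\
&\qquad+\lambda\int_{[0,t]\times\N}\ind_{\{x_1(s)>0\}}\ind_{\{0\}}(u)\,\nu(ds\times du)+\lambda y_1(t),\label{x1}\\
x_2(t)&=x_2^0+(\lambda+\xi)t-2\mu\int_0^tx_2(s)\,ds-\xi\,\nu([0,t]\times\{0,1\})\nonumber\\
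&\qquad-\lambda\int_{[0,t]\times\N}\ind_{\{x_1(s)>0\}}\ind_{\{0\}}(u)\,\nu(ds\times du)-\lambda y_1(t).\label{x2}
\end{align}
The integral against $\nu$ in these equations equals $y_2(t)$. The functions $y_1$ and $y_2$ are non-decreasing, vanish at $0$, and satisfy
\begin{equation}\label{compl}
y_1(t)=\int_0^t\ind_{\{x_1=0\}}\,dy_1,\qquad
y_2(t)=\int_0^t\ind_{\{x_1>0,\;x_1+2x_2=\bar\beta\}}\,dy_2.
\end{equation}
\end{theorem}

\begin{lemma}\label{lem}
Under \eqref{cond}, each of $\bar M_1^N$, $\bar M_2^N$ and $\varepsilon_k^N$, $k\in\N$, tends to $0$ in probability, uniformly on compact sets.
\end{lemma}

\begin{proof}
The total jump rate is at most $(\lambda+\xi)N+\mu F_N$. If $f$ changes by at most $1$ in a transition, then \eqref{bracket} and Doob's inequality give
\[
\mathbb E\Bigl[\sup_{t\le T}\bigl(M_f^N(t)/N\bigr)^2\Bigr]\le\frac{4T}{N}\Bigl(\lambda+\xi+\mu\frac{F_N}{N}\Bigr)\longrightarrow0.
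\]
The remaining part of $\varepsilon_k^N$ is bounded by $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Step 1: compactness.}
We have $0\le\bar X_i^N\le F_N/N$, and occupation times are $1$-Lipschitz. By \eqref{X1} and \eqref{X2}, there is therefore a deterministic constant $C$, independent of $N$, such that all the functions
\begin{equation}\label{list}
\bar X_1^N-\bar M_1^N,\quad \bar X_2^N-\bar M_2^N,\quad Y_1^N,\quad P_k^N,\quad G_k^N\qquad(k\in\N)
\end{equation}
belong to the set $\mathcal L$ of $C$-Lipschitz functions $h$ on $\R_+$ with $|h(0)|\le C$. By the Arzel\`a--Ascoli theorem, $\mathcal L$ is compact for uniform convergence on compact sets. The family \eqref{list} thus takes its values in the compact metrizable space $\mathcal L^{\N}$, so any subsequence has a further subsequence along which it converges in distribution.

This convergence holds jointly with those of Lemma~\ref{lem} and of $\bar X^N(0)$, whose limits are constant. By Skorokhod's representation theorem \cite[Theorem~6.7]{Bil} we may take all of them to be almost sure. From now on we fix an outcome and argue deterministically.

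Denote the limits of $\bar X^N,Y^N,P_k^N,G_k^N$ by $x,y,P_k,G_k$. They are Lipschitz, $y_2=G_0$, and $x$ stays in $\mathcal S$. Call a time $t>0$ \emph{regular} if all these countably many functions are differentiable at $t$. Almost every time is regular. Write $p_k=\dot P_k$ and $g_k=\dot G_k$. Inequalities between increments of occupation times pass to the limit, so at regular times
\begin{equation}\label{ineq}
0\le g_k\le p_k\le g_k+\dot y_1,\qquad \sum_{k\in\N}p_k\le1.
\end{equation}

Let $\nu\in\mathcal M$ be the measure with first marginal $ds$ and with $\nu(ds\times\{k\})=p_k(s)\,ds$ for $k\in\N$. The integrals against $\nu^N$ of $\varphi(s)$ and of $\varphi(s)\ind_{\{k\}}(u)$, for $\varphi\in C_c(\R_+)$, converge to those against $\nu$. Every function in $C_c(\R_+\times\bN)$ is a uniform limit of finite sums of such functions, supported in a fixed compact set. Hence $\nu^N\to\nu$. This proves relative compactness, and it remains to check the stated properties for this limit $(x,y,\nu)$.

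\smallskip
\emph{Step 2: passage to the limit.}
Letting $N\to+\infty$ in \eqref{X1} and \eqref{X2} gives \eqref{x1} and \eqref{x2}, with $y_2(t)$ in place of the integral against $\nu$. Add these two equations and differentiate. Take also the limit of \eqref{cross} and differentiate it. At regular times we obtain
\begin{align}
\dot x_1+\dot x_2&=\xi(1-p_0-p_1)-\mu x_1,\label{files}\\
\mu\bar\beta\,p_k&=\lambda g_{k+1}+\xi\ind_{\{k\ge1\}}p_{k+1}+\xi p_{k+2},\qquad k\in\N.\label{balance}
\end{align}

If $x_1(t)>0$, then $X_1^N>0$ on a fixed neighbourhood of $t$ for all large $N$, so $y_1$ is constant near $t$. If $x_1(t)+2x_2(t)<\bar\beta$, then $m^N\to+\infty$ uniformly near $t$, so every $P_k$ is constant near $t$. With \eqref{ineq}, this gives at regular times, for all $k$,
\begin{equation}\label{faces}
\begin{aligned}
x_1>0\ &\Longrightarrow\ \dot y_1=0\ \text{ and }\ g_k=p_k,\\
x_1+2x_2<\bar\beta\ &\Longrightarrow\ g_k=p_k=0.
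\end{aligned}
\end{equation}

\smallskip
\emph{Step 3: the corner.}
The only point of $\mathcal S$ not covered by \eqref{faces} is $(0,\bar\beta/2)$. Suppose that $x$ is at this point at a regular time. At that time $x_1$ is minimal and $x_1+2x_2$ is maximal, so $\dot x_1=\dot x_2=0$. Then \eqref{files} gives $p_0+p_1=1$, and \eqref{ineq} gives $g_k=p_k=0$ for $k\ge2$. Now \eqref{balance} with $k=1$ yields $p_1=0$, hence $g_1=0$. Next, \eqref{balance} with $k=0$ yields $p_0=0$. This contradicts $p_0+p_1=1$.

So \eqref{faces} covers every regular time, and at all such times
\begin{equation}\label{key}
g_k=p_k=\ind_{\{x_1>0,\;x_1+2x_2=\bar\beta\}}\,p_k,\qquad k\in\N.
\end{equation}
For $k=0$ this gives $y_2(t)=\int_0^t\ind_{\{x_1(s)>0\}}p_0(s)\,ds$, which is the integral in \eqref{x1} and \eqref{x2}. It also gives the second identity in \eqref{compl}. The first one is contained in \eqref{faces}.
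\end{proof}

\subsection{Uniqueness of the limit}

Equations \eqref{x1} and \eqref{x2} do not form a closed system, because they do not specify $\nu$. The relations \eqref{balance} supply the missing information. Define $r>0$, $\kappa$ and $\gamma$ by
\[
\xi r^2+(\lambda+\xi)r=\mu\bar\beta,\qquad \kappa=\frac{\mu\bar\beta}{\lambda+\xi r},\qquad \gamma=\xi(1+\kappa),
\]
and put
\[
\theta=\begin{pmatrix}-\lambda\\ \lambda+\xi\end{pmatrix},\qquad
A=\begin{pmatrix}-\mu&2\mu\\0&-2\mu\end{pmatrix},\qquad
R=\begin{pmatrix}\lambda&\lambda\\-\lambda&-\lambda-\gamma\end{pmatrix}.
\]

\begin{theorem}\label{th2}
Under the assumptions of Theorem~\ref{th1}, the Skorokhod problem with data $(\theta,A,R,\mathcal S)$ and initial point $x^0$ has exactly one solution $(x,y)$. The whole sequence $(\bar X^N,Y^N)$ converges to $(x,y)$ in probability, uniformly on compact sets. Moreover, $\nu^N$ converges in probability to the measure $\nu$ with first marginal $ds$ such that
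\begin{equation}\label{nu}
\nu([0,t]\times\{0\})=y_2(t),\qquad \nu([0,t]\times\{k\})=\kappa r^{k-1}y_2(t)\quad(1\le k<+\infty).
\end{equation}
\end{theorem}

\begin{proof}
Take any limit $(x,y,\nu)$ and a regular time. By \eqref{key} we may replace $g_{k+1}$ by $p_{k+1}$ in \eqref{balance}. For $k\ge1$ that relation then reads
\[
p_{k+2}-rp_{k+1}=-\Bigl(1+r+\frac\lambda\xi\Bigr)(p_{k+1}-rp_k).
\]
A bounded geometric sequence with ratio less than $-1$ is zero, so $p_{k+1}=rp_k$ for $k\ge1$. The relation for $k=0$ now gives $p_1=\kappa p_0$. Since $p_0=\dot y_2$, we obtain \eqref{nu}. In particular $\xi\,\nu([0,t]\times\{0,1\})=\gamma y_2(t)$, and by Theorem~\ref{th1} the pair $(x,y)$ solves the Skorokhod problem.

Let $(\tilde x,\tilde y)$ be another solution. Put
\[
a=x_1-\tilde x_1,\qquad b=(x_1+x_2)-(\tilde x_1+\tilde x_2),\qquad \eta=y-\tilde y.
\]
These functions vanish at $0$, and
\begin{equation}\label{diff}
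da=\mu(2b-3a)\,dt+\lambda(d\eta_1+d\eta_2),\qquad db=-\mu a\,dt-\gamma\,d\eta_2.
\end{equation}
Let $E=a^2/\lambda+2b^2/\gamma$. Any right continuous function $h$ of locally finite variation satisfies $d(h^2)\le2h\,dh$. Hence, for some constant $K$,
\[
\tfrac12\,dE\le KE\,dt+a\,d\eta_1+(a-2b)\,d\eta_2.
\]
Condition~3 of Definition~\ref{SP} gives
\begin{align*}
a\,d\eta_1&=-x_1\,d\tilde y_1-\tilde x_1\,dy_1\le0,\\
(a-2b)\,d\eta_2&=-(\bar\beta-x_1-2x_2)\,d\tilde y_2-(\bar\beta-\tilde x_1-2\tilde x_2)\,dy_2\le0.
\end{align*}
By Gronwall's lemma $E=0$. Thus $x=\tilde x$, and \eqref{diff} gives $\eta=0$.

The relatively compact sequence $(\bar X^N,Y^N,\nu^N)$ therefore has a single limit point, and this point is deterministic. So the sequence converges in probability. As $(x,y)$ is continuous, the convergence of $(\bar X^N,Y^N)$ is uniform on compact sets.
\end{proof}

\begin{remark}
Following \cite{KM}, put $\rho=(\lambda+2\xi)/\mu$, and call the network under-loaded, critical or overloaded according as $\rho<\bar\beta$, $\rho=\bar\beta$ or $\rho>\bar\beta$. By the definition of $r$, these are the cases $r>1$, $r=1$ and $r<1$. In the next two sections the assumptions of Theorem~\ref{th1} remain in force, and $(x,y,\nu)$ is the limit given by Theorem~\ref{th2}.
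\end{remark}

\section{The under-loaded and the critical regimes}

In these regimes the capacity constraint has no effect on the fluid scale.

\begin{proposition}
If $\rho\le\bar\beta$, then $y_2=0$ and $\nu=ds\otimes\delta_{+\infty}$.
\end{proposition}

\begin{proof}
By \eqref{nu}, $\kappa\,y_2(t)\sum_{k=1}^nr^{k-1}\le t$ for every $n$. Since $r\ge1$, this forces $y_2(t)=0$. Then \eqref{nu} shows that $\nu$ gives no mass to $\R_+\times\N$.
\end{proof}

\section{The overloaded regime}

Suppose that $\rho>\bar\beta$, and define
\[
\pi(0)=\frac{\mu(\rho-\bar\beta)}{\lambda+2\gamma},\qquad \pi(k)=\kappa r^{k-1}\pi(0)\quad(k\ge1).
\]
The next statement holds for every initial point in $\mathcal S$. It contains the equations of \cite[Theorem~5.6]{KM}, where the system starts full.

\begin{proposition}
If $\rho>\bar\beta$, then $x_1+2x_2$ reaches $\bar\beta$ at a finite time $\tau$ and stays there. On $[\tau,+\infty)$ we have $\nu=ds\otimes\pi$ and
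\[
x_1(t)=x_1^*+\bigl(x_1(\tau)-x_1^*\bigr)e^{-2\mu(t-\tau)},\qquad
x_1^*=\frac{\mu\bar\beta-\lambda(1-\pi(0))}{2\mu}.
\]
\end{proposition}

\begin{proof}
Let $w=x_1+2x_2$. At regular times,
\begin{equation}\label{w}
\dot w=\mu(\rho-w)-\lambda\dot y_1-(\lambda+2\gamma)\dot y_2.
\end{equation}
If $w<\bar\beta$ and $x_1>0$, then $\dot w\ge\mu(\rho-\bar\beta)$ by \eqref{faces}. If $w<\bar\beta$ and $x_1=0$, then $\dot x_1=0$, and \eqref{files} gives $\dot w=2\xi$. If $w=\bar\beta$, then $\dot w=0$. So $w$ is non-decreasing and reaches $\bar\beta$ at a finite time $\tau$.

At regular times after $\tau$, Step~3 gives $x_1>0$, hence $\dot y_1=0$. Then \eqref{w} gives $\dot y_2=\pi(0)$, and \eqref{nu} gives $p_k=\pi(k)$. Summing \eqref{balance} over $k$ yields
\[
\mu(\rho-\bar\beta)\sum_{k\in\N}p_k=(\lambda+2\gamma)p_0,
\]
so $\pi$ has total mass $1$. Finally, \eqref{x1} becomes $\dot x_1=2\mu(x_1^*-x_1)$.
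\end{proof}

\end{document}
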